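# Eventual strict positivity of quantum processes: a normal form and a two-copy criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of large numbers and central limit theorem of Pathirana and Schenker apply to quantum processes that are eventually strictly positive. We ask what can prevent this property, and answer the question for completely positive maps on $D\times D$ matrices that are non-destructive and non-transient. An irreducible family of such maps has only two possible obstructions to a strictly positive product: a permuted direct sum decomposition, and a tensor factor on which each map acts through one invertible matrix. A family of such maps has a strictly positive product if and only if the family of tensor squares is irreducible, and it then has one of length $2D^{10}$. For an i.i.d. process of such maps, eventual strict positivity is therefore decided by a single averaged map on two copies of the system. For a process of such maps driven by an invertible ergodic transformation, it is equivalent to irreducibility of the two-copy process.

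## 1. Introduction and main results

An open quantum system in a fluctuating environment evolves by a composition $\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1$ of random completely positive maps. When the sequence $(\varphi_n)$ is stationary and ergodic, it is called an *ergodic quantum process*. Movassagh and Schenker [MS] proved convergence to equilibrium for such processes, and Pathirana and Schenker [PS] added a law of large numbers and a central limit theorem. These results assume *eventual strict positivity*: almost surely, for large $n$, the map $\Phi^{(n)}$ sends every state to a positive definite matrix.

For the powers of a single irreducible map, the only obstruction to this property is periodicity [EH, SPWC]. For a random process, the criterion quoted in [PS] has two parts. The maps must be non-destructive and non-transient, which is easy to check. In addition, a product of some unspecified length $N_0$ must be strictly positive with positive probability. Suppose that the first condition holds and that the maps have no common invariant subspace. *What can make the second condition fail, and how large must $N_0$ be when it holds?*

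We give the complete list of obstructions. Besides permuted blocks, which generalize periodicity, there is exactly one more: a tensor factor that the noise never scrambles. Both are visible in two copies of the system driven by the same noise. For i.i.d. processes this gives a one-step test for the hypothesis of [PS], and shows that $N_0=2D^{10}$ suffices whatever the law of the maps. We also prove versions of the classification and of the test for ergodic processes. The maps need not preserve the trace or the identity, but complete positivity is used throughout.

The closest earlier work concerns non-negative matrices without zero rows or columns. Protasov and Voynov [PV] showed that an irreducible family of these has no positive product exactly when it permutes a nontrivial partition of the coordinates. Combinatorial proofs appear in [AA, BJO], and cubic bounds on the shortest positive product in [V, BJO]. Theorem 1 below contains the theorem of [PV]. For powers of a single channel, polynomial bounds are given by quantum Wielandt inequalities [SPWC, MiS], and the relation between primitivity and the tensor square is known; see [JR].

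For random maps that are both unital and trace preserving, Ekblad [E] identified the non-decaying observables with a multiplicative domain, which is deterministic in the i.i.d. case. That argument uses contraction in the Hilbert–Schmidt norm, which is not available here. Ekblad and Schenker [ES1, ES2] developed the theory of irreducibility and periodicity for ergodic sequences of channels, and we use their notion of an irreducible process. For ergodic sequences of channels, eventual strict positivity is also known to be equivalent to eventual full Kraus rank [EMRS, Proposition A.8].

The remaining sections are arranged as follows:

1. §2 gives the definitions and states the results.
2. §3 collects notation and two elementary lemmas.
3. §4 proves the normal form, Theorem 1.
4. §5 proves the two-copy criterion and the length bound, Theorem 2.
5. §6 treats random processes and proves Corollary 2.2 and Theorem 3.

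## 2. Formal statement of the main results

### 2.1. Completely positive maps

Let $H=\mathbb C^D$ and $\mathbb M_D=\operatorname{End}(H)$. The *Kraus space* of a completely positive map $\phi(X)=\sum_jK_jXK_j^*$ is
$$S(\phi)=\operatorname{span}\{K_j\}.$$
It does not depend on the choice of Kraus operators. Throughout, a product involving linear spaces denotes the linear span of all products of their elements. Thus
$$S(\phi\circ\psi)=S(\phi)S(\psi),\qquad S(\phi\otimes\psi)=S(\phi)\otimes S(\psi),\qquad \operatorname{ran}\phi(xx^*)=S(\phi)x .$$
The notions used in [PS] depend only on $S=S(\phi)$. The map $\phi$ is

1. *non-destructive* if $Sx\ne0$ for every $x\neq0$;
2. *non-transient* if $SH=H$;
3. *strictly positive* if $Sx=H$ for every $x\ne0$.

**Definition 2.1.** A map is *admissible* if it is completely positive, non-destructive and non-transient. A family $\mathcal G$ of completely positive maps is *irreducible* if $0$ and $H$ are the only subspaces invariant under all $S(\phi)$, $\phi\in\mathcal G$.

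Families are nonempty and may be infinite. A *product* is a finite composition of members of the family, with repetitions allowed. Products of admissible maps are admissible. For a single map, Definition 2.1 gives the usual notion of irreducibility.

### 2.2. Normal form

**Theorem 1 (Normal Form).** *Let $\mathcal G$ be an irreducible family of admissible maps. There are integers $h,r\ge1$, nonzero spaces $B_1,\dots,B_h$, and a linear identification*
$$H=\bigoplus_{i=1}^h\mathbb C^r\otimes B_i \tag{1}$$
*with the following properties.*

1. *For every product $\phi$ there are a permutation $\pi$ and matrices $g_1,\dots,g_h\in GL_r(\mathbb C)$ such that*
$$S(\phi)\subset\bigoplus_{i=1}^h g_i\otimes\operatorname{Hom}(B_i,B_{\pi(i)}). \tag{2}$$
2. *Some product is* saturated, *meaning that equality holds in (2). A saturated product remains saturated when further factors are added on either side.*
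3. *If all maps in $\mathcal G$ preserve the trace, the identification (1) and all the $g_i$ can be taken unitary.*

*In particular, $\mathcal G$ has a strictly positive product if and only if $h=r=1$.*

The last assertion follows from the first two. By (2), $S(\phi)(a\otimes b)\subset g_ia\otimes B_{\pi(i)}$ for $b\in B_i$, and this is a proper subspace unless $h=r=1$. If $h=r=1$, a saturated product has Kraus space $\mathbb M_D$.

*Remark.* For an irreducible family of admissible channels, part 3 says that strict positivity can fail only if a classical label ($h>1$) or a quantum subsystem ($r>1$) passes through every product and can be recovered exactly by anyone who knows which maps were applied.

For example, on $\mathbb C^2\otimes\mathbb C^2$ let $\phi_U(X)=U(\operatorname{tr}_2X)U^*\otimes\frac12 I$, with $U\in U(2)$. The Haar average of $\phi_U$ is completely depolarizing, yet no product is strictly positive. Here $h=1$ and $r=2$.

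*Remark.* A non-negative matrix $(A_{ij})$ defines a map with Kraus operators $\sqrt{A_{ij}}\,e_ie_j^*$. These have rank one, which forces $r=1$ and places each $e_i$ in a single block. This recovers the theorem of [PV].

### 2.3. The two-copy criterion

**Theorem 2 (Two-Copy Criterion).** *For a family $\mathcal G$ of admissible maps on $\mathbb M_D$, the following are equivalent.*

1. *Some product is strictly positive.*
2. *The family $\{\phi\otimes\phi:\phi\in\mathcal G\}$ is irreducible on $H\otimes H$.*
3. *Some product of $2D^{10}$ factors has Kraus space $\mathbb M_D$.*

*Remark.* Without admissibility there is no polynomial bound, even for non-negative matrices [BJO, Theorem 10]. We do not claim that the exponent $10$ is optimal.

For a finite family with Gaussian rational Kraus operators, condition 2 can be tested in polynomial time by computing the algebra generated by the spaces $S(\phi)\otimes S(\phi)$. By contrast, deciding whether one given map is strictly positive is NP-hard [GQ].

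### 2.4. Independent and ergodic processes

Let $\theta$ be an invertible ergodic map of a complete probability space $(\Omega,\mathcal F,\mathbb P)$. Let $\varphi_0$ be a random completely positive map, and set $\varphi_{n;\omega}=\varphi_{0;\theta^n\omega}$ and $\Phi^{(n)}=\varphi_n\circ\cdots\circ\varphi_1$. Define
$$\tau=\inf\{n\ge1:\Phi^{(k)}\text{ is strictly positive for all }k\ge n\}.$$
The process is *eventually strictly positive* if $\tau<\infty$ almost surely. This is Assumption 1 of [PS]. We assume only the following.

**Assumption A.** The map $\varphi_0$ is almost surely admissible.

This assumption is necessary for eventual strict positivity. A state annihilated by $\varphi_1$ is annihilated by every $\Phi^{(n)}$. If non-transience fails with positive probability, then it fails for infinitely many $\varphi_n$, and $\Phi^{(n)}$ is not strictly positive at those times.

**Corollary 2.2.** *Suppose that the $\varphi_n$ are i.i.d. and that Assumption A holds. Put $\hat\varphi=\varphi_0/\|\varphi_0\|$.*

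1. *The process is eventually strictly positive if and only if the map $\mathbb E[\hat\varphi\otimes\hat\varphi]$ is irreducible. In that case $\mathbb P(\tau\le2D^{10})>0$.*
2. *If $\mathbb E[\hat\varphi]$ is irreducible, there is a deterministic identification (1) in which, almost surely, every $\varphi_n$ has the form (2) and $\Phi^{(n)}$ is saturated for all large $n$.*

*Remark.* Thus, for i.i.d. admissible maps, the law of large numbers and central limit theorem of [PS] hold under their respective moment assumptions whenever $\mathbb E[\hat\varphi\otimes\hat\varphi]$ is irreducible. This condition is also necessary for their law of large numbers. That law is uniform over states $X,Y$, and $\ln\langle Y,\Phi^{(n)}(X)\rangle$ takes the value $-\infty$ unless $\Phi^{(n)}$ is strictly positive.

Without independence, the obstructions may depend on $\omega$. A random subspace $V\subset H$ is *invariant* if $S(\varphi_{1;\omega})V_\omega\subset V_{\theta\omega}$ almost surely. As in [ES1], the *process* is *irreducible* if every invariant random subspace is almost surely $0$ or almost surely $H$.

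**Theorem 3 (Ergodic Processes).** *Let $\theta$ be invertible and ergodic, and suppose that Assumption A holds.*

1. *If the process is irreducible, there are constants $h,r\geq1$ with the following property. For almost every $\omega$ there are linear identifications $H=\bigoplus_{i=1}^h\mathbb C^r\otimes B^i_n$, one for each $n\in\mathbb Z$, such that for $m<n$*
$$S(\varphi_n\circ\cdots\circ\varphi_{m+1})\subset\bigoplus_{i=1}^hI\otimes\operatorname{Hom}(B^i_m,B^i_n). \tag{3}$$
*For each $m$, equality holds for all large $n$. The algebras $\bigoplus_i\mathbb M_r\otimes I_{B_n^i}$ form a stationary sequence of random subalgebras of $\mathbb M_D$.*
2. *The process $(\varphi_n)$ is eventually strictly positive if and only if the process $(\varphi_n\otimes\varphi_n)$ is irreducible.*

*Remark.* Corollary 2.2 is not a special case of Theorem 3. Its hypotheses exclude only deterministic invariant subspaces, and its decomposition is deterministic.

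## 3. Background results: products of Kraus spaces

Given $\mathcal G$, let $\Gamma$ be the set of Kraus spaces of its products, including $\mathbb CI$ for the empty product. For $S\in\Gamma$, let $|S|$ be the least number of factors in a product with Kraus space $S$. We write $E^\vee$ for the dual of a vector space $E$. For $z\in E$ and $f\in E^\vee$, we write $zf$ for the operator $x\mapsto f(x)z$.

**Lemma 3.1.** *Let $\mathcal G$ be irreducible on a space of dimension $N$. For every nonzero vector $x$ and nonzero functional $f$, there is $S\in\Gamma$ with $|S|<N$ and $f(Sx)\ne0$.*

*Proof.* The spaces $\sum_{|S|\le n}Sx$ increase strictly with $n$ until they become invariant. They therefore fill the whole space by $n=N-1$. ∎

**Lemma 3.2.** *A complex linear space of square matrices whose nonzero elements are all invertible has dimension at most one.*

*Proof.* If $g\ne0$ and $g'$ belong to the space and $\mu$ is an eigenvalue of $g^{-1}g'$, then $g'-\mu g$ is singular, hence zero. ∎

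Replacing each $\phi$ by $\phi^*$ preserves admissibility and irreducibility. It replaces Kraus spaces by their adjoints and reverses the order of products. We call a statement obtained in this way the *dual* statement.

## 4. Proof of the Normal Form

Throughout this section $\mathcal G$ is irreducible and its members are admissible. The integer $r$ will be a minimal rank. The integer $h$ will count operators of that rank which can never be brought together. This count is modelled on the combinatorial approach to [PV] in [AA].

### 4.1. Operators of minimal rank

Let $r$ be the least rank of a nonzero operator lying in a member of $\Gamma$. An operator of this rank factors as $\iota p$, with $\iota:\mathbb C^r\to H$ injective and $p:H\to\mathbb C^r$ surjective. We call any $\iota$ arising in this way an *inlet*, and any such $p$ an *outlet*. If $g\in GL_r$, then $\iota g$ is again an inlet and $gp$ is again an outlet.

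Let $\iota,\iota'$ be inlets, let $p$ be an outlet, and let $S\in\Gamma$. We use three facts.

* **(F1)** For $K\in S$, the map $K\iota$ is zero or an inlet, and it is nonzero for some $K\in S$. This follows from minimality of $r$ and non-destructiveness.
* **(F2)** The space $pS\iota$ is zero or is spanned by an invertible matrix. Indeed, after multiplication by a suitable inlet on the left and outlet on the right, it lies in a member of $\Gamma$. Its nonzero elements therefore have rank $r$, and Lemma 3.2 applies. By Lemma 3.1, $pS\iota\ne0$ for some $S\in\Gamma$.
* **(F3)** There are $S_0\in\Gamma$, $K_0\in S_0$ and $g\in GL_r$ with $K_0\iota=\iota'g$. To see this, let $\iota'p'$ lie in a member of $\Gamma$, choose $K$ with $p'K\iota\ne0$ by (F2), and take $K_0=\iota'p'K$.

Two inlets $\iota,\iota'$ *meet* if $pS\iota\ne0$ and $pS\iota'\ne0$ for some outlet $p$ and some $S\in\Gamma$. Otherwise they are *separated*. Right multiplication of either inlet by an element of $GL_r$ does not affect this relation. The definition also gives:

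* **(F4)** If $\iota,\iota'$ are separated and $K,K'$ lie in the same member of $\Gamma$, then $K\iota$ and $K'\iota'$ are separated whenever both are nonzero.

**Lemma 4.1.** *There are $S_-\in\Gamma$, inlets $\iota_1,\dots,\iota_h$, and nonzero subspaces $R_1,\dots,R_h\subset\operatorname{Hom}(H,\mathbb C^r)$ such that:*

1. *$\iota_iR_i\subset S_-$ for every $i$;*
2. *no nonzero vector is annihilated by all the $R_i$;*
3. *for every inlet $\iota$ and every $S\in\Gamma$, exactly one index $i$ has $R_iS\iota\ne0$.*

*Proof.* Call $S_-$ together with a list of pairs $(\iota_i,R_i)$ a *system* if it satisfies property 1. The empty list with $S_-=\mathbb CI$ is a system.

A system can be extended as follows. Let $\iota p\in S'\in\Gamma$ have rank $r$, and let $S''\in\Gamma$. Replace $S_-$ by $S'S''S_-$. Replace each $\iota_i$ by a nonzero $K_i\iota_i$ with $K_i\in S'S''$, keeping $R_i$. Finally, add the pair $(\iota,\,pS''S_-)$, formed with the old space $S_-$. By (F1), the result is a system.

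If $x\ne0$ is annihilated by all the $R_i$, then $S_-x\ne0$, so we can choose $S''$ with $pS''S_-x\ne0$. The extension strictly decreases the common kernel. Hence systems with property 2 exist. Take one with the least number $h$ of pairs.

*The inlets $\iota_1,\dots,\iota_h$ are pairwise separated.* Suppose that $pS''\iota_i\ne0$ for $i=1,2$, and extend the system using this $p$ and $S''$. By (F2), the new space $pS''S_-$ contains $g_1R_1$ and $g_2R_2$ with $g_1,g_2$ invertible. We may then discard the first two pairs and retain property 2, contrary to minimality.

*A pairwise separated list of inlets has at most $h$ members.* Each inlet $\iota$ has $R_i\iota\ne0$ for some $i$. Suppose that $R_i\iota$ and $R_i\iota'$ are both nonzero. Choose an outlet $p$ and $S\in\Gamma$ with $pS\iota_i\ne0$. Then $pSS_-\supset gR_i$ for an invertible $g$, so $\iota$ and $\iota'$ meet. The claim follows by the pigeonhole principle.

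In property 3, existence of $i$ follows from property 2 and $S\iota\ne0$. For uniqueness, suppose that $\rho K\iota\ne0$ and $\rho'K'\iota\ne0$, where $\rho\in R_i$, $\rho'\in R_j$, $i\ne j$ and $K,K'\in S$. By (F3), choose $K_0\in S_0$ with $K_0\iota_1=\iota g$. The operators
$$\iota_i\rho KK_0,\qquad \iota_j\rho'K'K_0$$
belong to $S_-SS_0$. They send $\iota_1$ to $\iota_ig'$ and $\iota_jg''$, where $g',g''$ are invertible by (F1). These two inlets are separated. For $k=2,\dots,h$, choose $K_k\in S_-SS_0$ with $K_k\iota_k\ne0$. By (F4) we now have $h+1$ pairwise separated inlets, a contradiction. ∎

### 4.2. The decomposition

The dual of Lemma 4.1 gives $S_+\in\Gamma$, outlets $p_1,\dots,p_{h'}$, and nonzero subspaces $B_1,\dots,B_{h'}\subset\operatorname{Hom}(\mathbb C^r,H)$ with
$$B_jp_j\subset S_+,\qquad \sum_jB_j\mathbb C^r=H .$$
Moreover, for every outlet $p$ and $S\in\Gamma$, exactly one $j$ has $pSB_j\ne0$.

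Fix $S\in\Gamma$. Since $\iota_i(R_iSB_j)p_j\subset S_-SS_+$, minimality of $r$ and Lemma 3.2 show that $R_iSB_j$ is zero or is spanned by an invertible matrix.

For each $j$, some $i$ has $R_iSB_j\neq0$, by property 2. To see that $i$ is unique, use (F1) and (F2) to choose an inlet $\iota$ with $p_j\iota$ invertible. As $B_jp_j\iota\subset S_+\iota$, the relation $R_iSB_j\ne0$ implies $R_iSS_+\iota\ne0$, and this holds for only one $i$. Dually, each $i$ corresponds to exactly one $j$. Thus $h'=h$, and there are a permutation $\pi$ and $g_j\in GL_r$, depending on $S$, such that
$$R_iSB_j=\begin{cases}\mathbb Cg_j,&i=\pi(j),\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

Apply this first to $S=\mathbb CI$. Relabel the pairs $(B_j,p_j)$ and replace them by $(B_jg_j^{-1},g_jp_j)$, so that $R_iB_j=0$ for $i\ne j$ and $R_jB_j=\mathbb CI$. Formula (4) remains valid for every $S$, with new $\pi$ and $g_j$.

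Write $\rho b=\langle\rho,b\rangle I$ for $\rho\in R_j$ and $b\in B_j$. This bilinear pairing is nondegenerate, because the $R_i$ have no common kernel and the ranges of the $B_j$ span $H$. So $R_j\cong B_j^\vee$. Define
$$J:\bigoplus_j\mathbb C^r\otimes B_j\to H,\qquad J(a\otimes b)=ba .$$
The map $J$ is onto. For $\rho\in R_j$, the map $\rho J$ equals $I\otimes\langle\rho,\cdot\rangle$ on the $j$-th summand and vanishes on the others. Hence $J$ is also injective. This is the identification (1).

For $K\in S$, $b\in B_j$ and $\rho\in R_{\pi(j)}$, formula (4) gives $\rho Kb=\langle\rho,K_jb\rangle g_j$ for a unique linear map $K_j:B_j\to B_{\pi(j)}$. Therefore $J^{-1}KJ=\bigoplus_jg_j\otimes K_j$, which proves part 1.

### 4.3. Saturation

As $K$ ranges over $S$, the ranges of the $K_j$ span $B_{\pi(j)}$ by non-transience. The $K_j$ have no common kernel by non-destructiveness. Hence
$$SB_j=B_{\pi(j)}g_j,\qquad R_{\pi(j)}S=g_jR_j . \tag{5}$$
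Under $J$, the block $g\otimes\operatorname{Hom}(B_j,B_k)$ is the space $B_kgR_j$. Say that $S$ is *full at $j$* if it contains such a block for some $k$ and some invertible $g$. Necessarily $k=\pi(j)$ and $g\in\mathbb Cg_j$, so saturation means fullness at every $j$.

By (5), fullness at $j$ is preserved under left multiplication by members of $\Gamma$. Given $S$ and $j$, put $i=\pi(j)$ and choose $S'$ with $p_1S'\iota_i=\mathbb Cg\ne0$. Then
$$S_+S'S_-S\supset B_1(p_1S'\iota_i)R_iS=B_1\,gg_j\,R_j .$$
So a further left multiplication makes $S$ full at $j$. Doing this for $j=1,\dots,h$ produces a saturated product. The two identities in (5) show that saturation survives multiplication on either side. This proves part 2.

*Remark 4.2.* Let $M\ne0$ be a single space of operators acting irreducibly on a space $E$. Its common kernel and $ME$ are invariant, so it is the Kraus space of an admissible map. Apply parts 1 and 2 to that map. Irreducibility forces $\pi$ to be a cycle. It also forces $r=1$, since otherwise an eigenvector of the product of the $g_i$ around the cycle would give a proper invariant subspace. We recover the familiar cyclic decomposition [EH, SPWC]:
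$$E=\bigoplus_{a\in\mathbb Z/h}B_a,\qquad M^k\subset\bigoplus_a\operatorname{Hom}(B_a,B_{a+k}),\quad\text{with equality for all large }k. \tag{6}$$

### 4.4. Trace preserving maps

Let $\mathcal A=\bigoplus_i\mathbb M_r\otimes I_{B_i}$. The right side of (2) is the space of all $K$ satisfying $aK=K\beta(a)$ for $a\in\mathcal A$, where $\beta$ is the automorphism $\beta(a)_i=g_i^{-1}a_{\pi(i)}g_i$. If $\phi$ preserves the trace and has Kraus operators $K_j$, then
$$\phi^*(a)=\sum_jK_j^*aK_j=\beta(a),\qquad a\in\mathcal A .$$
It suffices to show that $\mathcal A$ is closed under adjoints. It then has the same form in a unitary identification, and each $\beta$ is a $*$-automorphism, hence is given by a permutation and unitaries.

Choose a saturated product $\phi$ with $\pi=\mathrm{id}$, by taking a power. The powers of $\phi^*$ are bounded, so $\|g_i^n\|\,\|g_i^{-n}\|$ is bounded. Thus each $g_i$ is diagonalizable, with eigenvalues of equal modulus. Consequently $\mathcal A$ is spanned by elements $a$ with $\phi^*(a)=\mu a$ and $|\mu|=1$.

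If $e$ is an eigenvector of $g_i$, then $S(\phi)$ preserves $e\otimes B_i$ and restricts to its full endomorphism algebra. Hence $\phi$ has a fixed state whose support is exactly $e\otimes B_i$. Summing over eigenbases and over $i$ gives a positive definite fixed point $\sigma$.

For $a$ and $\mu$ as above, put $C_j=a^*K_j-\bar\mu K_ja^*$. Expanding gives
$$\sum_jC_j^*C_j=\phi^*(aa^*)-aa^* .$$
The right side has zero trace against $\sigma$, so every $C_j$ vanishes. Thus $a^*K=\bar\mu Ka^*$ for all $K\in S(\phi)$.

Now $S(\phi)=G\mathcal A'$, where $G=\bigoplus_ig_i\otimes I$ and $\mathcal A'$ is the commutant of $\mathcal A$. Comparing $K=G$ with $K=Gc$ shows that $a^*$ commutes with every $c\in\mathcal A'$. Hence $a^*\in\mathcal A''=\mathcal A$. This completes the proof of Theorem 1. ∎

## 5. Proof of the Two-Copy Criterion

Condition 3 of Theorem 2 clearly implies condition 1. If condition 1 holds, then $\mathcal G$ is irreducible, and Theorem 1 gives $\mathbb M_D\in\Gamma$. The corresponding product of tensor squares has Kraus space $\operatorname{End}(H\otimes H)$, which gives condition 2.

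It remains to show that condition 2 implies condition 3. The difficulty is to find a short product containing an operator of rank one. Lemma 3.2 can be used to lower the rank by one, but each use roughly doubles the length. The next lemma lowers the rank by some factor $T$ at a cost polynomial in $T$, independently of the dimension. The strategy of trading rank against length comes from [MiS].

**Lemma 5.1.** *Let $V$ be a complex space of dimension $d$, and let $L\subset\operatorname{End}(V)$ be any subspace with $\dim L\ge2$. There are integers $T\ge2$ and $k\ge1$, and a nonzero $W\in L^k$, such that*
$$\operatorname{rank}W\le d/T,\qquad k+1\le T^7 .$$

We first finish the proof of Theorem 2, and then prove the lemma. Assume condition 2.

*Step 1: an operator of rank one.* Suppose that $P\in S\in\Gamma$ has rank $d\ge2$. Factor $P=\iota p$ through a $d$-dimensional space $V$, with $\iota$ injective and $p$ surjective. Choose independent $x_1,x_2\in\operatorname{ran}\iota$ and a nonzero functional $f$ on $H$ that factors through $p$.

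Apply Lemma 3.1 to the tensor squares, with the vector $x_1\otimes x_2-x_2\otimes x_1$ and the functional $f\otimes f$. It gives $S'\in\Gamma$ with $|S'|<D^2$ and $K,K'\in S'$ such that
$$f(Kx_1)f(K'x_2)\ne f(Kx_2)f(K'x_1).$$
So $L=pS'\iota$ has dimension at least two.

Take $W,k,T$ from Lemma 5.1. The nonzero operator $\iota Wp$ has rank at most $d/T$ and lies in $\tilde S=S(S'S)^k$. Moreover,
$$|\tilde S|+D^2\le(k+1)(|S|+D^2)\le T^7(|S|+D^2).$$
Thus this step lowers the rank without increasing $(|S|+D^2)(\operatorname{rank}P)^7$. Starting from $P=I$ and $S=\mathbb CI$, we arrive at a rank-one operator
$$zf\in S_0\in\Gamma,\qquad |S_0|+D^2\le D^9 . \tag{7}$$

*Step 2: filling the matrix algebra.* Let $z,f$ be as in (7), and suppose that $S\in\Gamma$ has $Sz\ne H$. Since $SS_0H=H$, the subspace $N=\{x:SS_0x\subset Sz\}$ is proper. Choose a nonzero functional $f'$ vanishing on $N$.

Lemma 3.1, applied to $z\otimes z$ and $f\otimes f'$, gives a single $S'$ with $|S'|<D^2$ such that $f(S'z)\ne0$ and $f'(S'z)\ne0$. The first relation gives $z\in S_0S'z$, and hence $Sz\subset SS_0S'z$. The second shows that this inclusion is strict.

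So adding at most $D^9$ factors increases $\dim Sz$. Starting from $\mathbb CI$, we obtain $S_1\in\Gamma$ with $S_1z=H$ and $|S_1|\le(D-1)D^9$. Dually, there is $S_2$ with $fS_2=H^\vee$ and the same length bound. Then
$$S_1S_0S_2\supset(S_1z)(fS_2)=\mathbb M_D .$$
This product has fewer than $2D^{10}$ factors, and adding admissible factors leaves its Kraus space unchanged. This proves Theorem 2. ∎

We turn to Lemma 5.1. Fix a composition series for the action of $L$ on $V$. Call the elements of $L^k$, $k\geq 1$, *homogeneous of degree $k$*. We use the following proposition, whose proof closes the section.

**Proposition 5.2.** *Suppose that $\dim L\ge2$ and that $L$ contains no nonzero nilpotent element. There are $t\ge2$ and non-nilpotent homogeneous elements $X_1,\dots,X_t$, of degrees at most $2t^4$, such that $X_iX_j$ acts as zero on every composition factor whenever $i\ne j$.*

*Proof of Lemma 5.1.* In each case we will have $k\le4(T-1)T^4$, which gives $k+1\le4T^5\le T^7$.

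If $0\neq X\in L$ is nilpotent of index $T$, take $W=X^{T-1}$. Its rank is the number of Jordan blocks of size $T$, which is at most $d/T$.

Otherwise take $X_1,\dots,X_t$ from Proposition 5.2. Consider formal words in the *light* letters $X_i$ and the *heavy* letters $Y_{ij}=X_iX_j$, $i\ne j$. The *weight* of a word is its number of heavy letters, and the empty word has value $I$. Every letter preserves the composition series, and heavy letters lower it strictly. So words of weight at least $d$ vanish.

Let $s$ be the largest weight of a word with nonzero value. Let $Z_1\cdots Z_n$ be a shortest nonzero word of weight $s$. Note that $n\ge s$.

*Case 1: $n+1\ge t$.* We use a triangularity argument in the spirit of Shitov's lemma [MiS, Lemma 3.1]. Put $W=Z_1\cdots Z_n$. For $0\le a\le n$, let $P_a=Z_1\cdots Z_a$ and $Q_a=Z_{a+1}\cdots Z_n$, and let $w(a)$ be the weight of $P_a$.

The word $P_aQ_b$ has weight $s+w(a)-w(b)$ and length $n+a-b$. It therefore vanishes if $w(a)>w(b)$, and also if $w(a)=w(b)$ and $a<b$. Order the indices lexicographically by $(w(a),-a)$. The block matrix $(P_aQ_b)_{a,b}$ is then triangular, with $n+1$ diagonal blocks equal to $W$. It factors through $V$, so
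$$(n+1)\operatorname{rank}W\le d .$$
Take $T=n+1$. The degree of $W$ is at most $4nt^4\le4(T-1)T^4$.

*Case 2: $n+1<t$.* Then $s+1\le t-1$. Let $F_m$ be the span of the ranges of all words of weight at least $m$. Then
$$V=F_0\supset F_1\supset\dots\supset F_{s+1}=0 .$$
Each $X_i$ preserves this filtration, and $X_iX_j$ vanishes on each quotient $F_m/F_{m+1}$ for $i\ne j$.

Let $c_{i,m}$ be the rank of $X_i^2$ on $F_m/F_{m+1}$. On this quotient, the block matrix $(X_iX_j)_{i,j}$ is diagonal and factors through one copy of the quotient. Hence $\sum_ic_{i,m}\le\dim(F_m/F_{m+1})$. Summing over $m$, we find $i$ with $\sum_mc_{i,m}\le d/t$.

Choose subspaces $U_m$ of dimension $c_{i,m}$ with $X_i^2F_m\subset U_m+F_{m+1}$. Iteration gives
$$X_i^{2(s+1)}V\subset\sum_{m=0}^sX_i^{2(s-m)}U_m .$$
Thus $W=X_i^{2(s+1)}$ has rank at most $d/t$. It is nonzero because $X_i$ is not nilpotent, and its degree is at most $4(t-1)t^4$. Take $T=t$. ∎

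*Proof of Proposition 5.2.* Choose a minimal collection $E_1,\dots,E_m$ of composition factors such that any homogeneous element vanishing on these vanishes on all composition factors. Put $E=\bigoplus_iE_i$ and $t=\dim E$, and let $M$ be the image of $L$ in $\operatorname{End}(E)$. The map $L\to M$ is injective, since its kernel consists of nilpotent elements. Hence $t\ge2$.

By minimality, for each $i$ some homogeneous element is nonzero on $E_i$ and zero on the other summands. In particular $M$ is nonzero on $E_i$, so $E_i$ has a cyclic decomposition (6). Fix one piece $B$ of such a decomposition, and let $h$ be its period. Regard $\operatorname{End}(B)$ and $B^\vee$ as subspaces of $\operatorname{End}(E)$ and $E^\vee$, extending by zero on all other pieces. We claim that
$$\operatorname{End}(B)\subset M^{\ell}\quad\text{for some }1\le \ell\le2t^4 . \tag{8}$$
This proves the proposition. Indeed, choose a basis in every piece and lift the resulting $t$ diagonal matrix units to homogeneous elements $X_1,\dots,X_t$. These are not nilpotent. Their mixed products are homogeneous and vanish on $E$, hence on all composition factors.

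We first show that
$$\operatorname{End}(B)\subset M^{\ell}\quad\text{for all large multiples }\ell\text{ of }h. \tag{9}$$
Let $0\neq Z\in M^{k_0}$ be supported on the summand $E_i$ containing $B$, and let $B_a$ be a piece on which $Z$ is nonzero. Choose a large $k_2$ such that $M^{k_2}$ carries $B$ to $B_a$. Let $k_1$ be large, with $h$ dividing $k_0+k_1+k_2$. The space $M^{k_1}ZM^{k_2}$ is supported on $E_i$, and by (6) it contains
$$\operatorname{Hom}(B_{a+k_0},B)\,Z\,\operatorname{Hom}(B,B_a)=\operatorname{End}(B).$$
This proves (9).

To bound the degree we adapt the eigenvector argument of [SPWC]. Let $q\in\operatorname{End}(B)$ be the identity of $B$. The spaces $M+\dots+M^k$ stabilize by $k=t^2$, and by (9) they eventually contain $q$. So there is $X\in M^k$, with $1\le k\le t^2$, such that $\operatorname{tr}(qX)\ne0$. Then $h$ divides $k$, and $X$ commutes with $q$ and has a nonzero eigenvalue on $B$. After rescaling $X$, choose $0\ne f\in B^\vee$ with $fX=f$.

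The subspaces $fM^{kj}\subset B^\vee$ increase with $j$, because $f=fX$. They remain constant once two consecutive terms agree, and by (9) they eventually equal $B^\vee$. Therefore
$$fM^{kt}=B^\vee . \tag{10}$$

Next put $Y=X^t$. Since $YX$ and $Y$ have the same range, right multiplication by $X$ is injective on $\operatorname{End}(E)Y$. It maps $M^{kj}Y$ into $M^{k(j+1)}Y$. These spaces have dimension at most $t^2$, so for some $j\le t^2$ we have $M^{k(j+1)}Y=M^{kj}YX$. By induction,
$$M^{k(j+n)}Y=M^{kj}YX^n\qquad(n\ge0).$$
For $z\in B$ and large $n$, the operator $zf=zfY$ belongs to the left side, by (9). Since also $zf=zfYX^n$, injectivity gives $zf\in M^{kj}Y\subset M^{k(j+t)}$.

Combining this with (10) yields $\operatorname{End}(B)\subset M^{k(j+2t)}$. Finally, $k(j+2t)\le t^2(t^2+2t)\le2t^4$, which proves (8). ∎

## 6. Independent and ergodic processes

### 6.1. Proof of Corollary 2.2

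Let $\mathcal G$ be the set of admissible maps in the support of the law of $\varphi_0$. Then $\varphi_0\in\mathcal G$ almost surely. A subspace with orthogonal projection $P$ is invariant under $S(\phi)$ exactly when $\operatorname{tr}[(I-P)\phi(P)]=0$. This expression is non-negative and continuous in $\phi$. Hence $\mathcal G$ is irreducible if and only if $\mathbb E[\hat\varphi]$ is. The same argument applies to the tensor squares.

If the process is eventually strictly positive, then $\mathcal G$ has a strictly positive product. By Theorem 2, $\mathbb E[\hat\varphi\otimes\hat\varphi]$ is irreducible.

Conversely, if this map is irreducible, some tuple in $\mathcal G^N$, $N=2D^{10}$, has a product with Kraus space $\mathbb M_D$. The dimension of a Kraus space is the rank of the Choi matrix, so it is lower semicontinuous. All nearby tuples therefore have the same property, and by independence they have positive probability. Almost surely such a tuple occurs as a block of the sequence. From then on $S(\Phi^{(n)})=\mathbb M_D$, by admissibility. This proves part 1.

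For part 2, apply Theorem 1 to $\mathcal G$ and take a tuple with saturated product. Nearby tuples from $\mathcal G$ give the same permutation, because non-vanishing of a block is an open condition. Their Kraus spaces have at least the same dimension, so they too are saturated. Such a tuple occurs almost surely, and saturation persists by Theorem 1. ∎

### 6.2. Threads

We now prove Theorem 3. Fix $\omega$ for which all $\varphi_n$ are admissible. Write $S_n=S(\varphi_n)$ and $S_{n,m}=S_n\cdots S_{m+1}$, with $S_{n,n}=\mathbb CI$.

A *thread* is a sequence $(V_n)_{n\in\mathbb Z}$ of nonzero subspaces of $H$ with $S_nV_{n-1}\subset V_n$. Order threads by termwise inclusion. By finite dimensionality, the intersection of a chain of threads is a thread. So minimal threads exist.

**Lemma 6.1.** *A thread $V$ is minimal if and only if for every $n$ there is $m<n$ such that*
$$S_{n,m}x=V_n\quad\text{for all }0\ne x\in V_m. \tag{11}$$
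*In that case (11) holds for all smaller $m$, and $S_{n,m}V_m=V_n$ for every $m<n$.*

*Proof.* Condition (11) clearly implies minimality. Suppose it fails for some $n$. For every $m<n$, choose $0\neq x_m\in V_m$ with $S_{n,m}x_m\ne V_n$. Grassmannians are compact, so along a subsequence $m\to-\infty$ the nonzero spaces $S_{k,m}x_m$ converge for every $k$, with eventually constant dimension. The limits form a thread contained in $V$, and it is strictly smaller at time $n$. The last assertions follow from (11) and non-destructiveness. ∎

To apply Schur's lemma, we retain only the remote past. A *germ* is a sequence of finite-dimensional spaces $U_n$ with linear maps $S_n\otimes U_{n-1}\to U_n$, defined for all sufficiently negative $n$. A *morphism* is a sequence of linear maps commuting with these actions, again defined for sufficiently negative $n$. Sequences that agree for all sufficiently negative $n$ are identified. Kernels, images, quotients and finite sums are formed termwise, so germs form an abelian category.

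By (11), the germ of a minimal thread is simple. Its endomorphisms therefore form a division algebra. They are algebraic over $\mathbb C$: by non-destructiveness, a polynomial annihilating one term of an endomorphism annihilates all earlier terms. Hence they are scalars.

We write $\mathbf H$ for the germ of the constant thread $H$.

**Lemma 6.2.** *If the process is irreducible, then almost surely $\mathbf H$ is a finite direct sum of germs of minimal threads.*

*Proof.* Let $\Sigma$ be the termwise sum of all minimal threads. Choose minimal threads $V^1,\dots,V^k$ whose germs have direct sum, with $k\le D$ as large as possible. The germ of any minimal thread $W$ is simple, so it lies in this sum. Since $W_n=S_{n,m}W_m$, it follows that $\Sigma_n=\sum_iV^i_n$ for every $n$.

We have $\Sigma_{n;\omega}=\Sigma_{0;\theta^n\omega}$. Once $\Sigma_0$ is known to be measurable, irreducibility gives $\Sigma_n=H$ almost surely, which proves the lemma.

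For measurability, consider pairs consisting of an admissible sequence of maps and a thread for it. They form a Borel set in a product of Polish spaces. Within this set, (11) is an open condition for fixed $m,n$, by compactness of the unit sphere and lower semicontinuity of rank. So the pairs with minimal thread form a Borel set.

A subspace $U$ lies in $\Sigma_0$ exactly when it lies in the sum of the time-zero terms of some $D$ minimal threads. Thus $U\subset\Sigma_0$ is an analytic relation between $U$ and the sequence of maps. If $C$ is a Borel set of $d$-dimensional subspaces, then $\Sigma_0\in C$ exactly when $\Sigma_0$ contains a member of $C$ and no subspace of dimension $d+1$. Analytic sets are universally measurable, so this is an event. ∎

The next lemma uses stationarity to carry a decomposition of the remote past to all times.

**Lemma 6.3.** *Almost surely, every endomorphism of $\mathbf H$ extends uniquely to a sequence $(a_n)_{n\in\mathbb Z}$ in $\mathbb M_D$ satisfying*
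$$Ka_{n-1}=a_nK\qquad(K\in S_n). \tag{12}$$
*The terms $a_n$ of these sequences form a random algebra $\mathcal A_n=\mathcal A_0\circ\theta^n$, isomorphic to $\operatorname{End}(\mathbf H)$.*

*Proof.* In (12), $a_{n-1}$ determines $a_n$ by non-transience, and $a_n$ determines $a_{n-1}$ by non-destructiveness. Define $\mathcal A_n$ as the algebra of last terms of solutions $(a_k)_{k\le n}$. By uniqueness, it is the decreasing intersection of the corresponding spaces for finite intervals. Those are obtained from finite linear systems with measurable coefficients, so $\mathcal A_n$ is measurable.

The map $a_n\mapsto a_{n-1}$ is an injective homomorphism $\mathcal A_n\to\mathcal A_{n-1}$. The dimensions of these two algebras have the same distribution, so they are almost surely equal. All these homomorphisms are therefore bijective, which gives the extension. ∎

### 6.3. Proof of Theorem 3

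*Part 1.* By Lemma 6.2 and Schur's lemma,
$$\mathbf H\cong\bigoplus_{i=1}^h\mathbb C^{r_i}\otimes B^i,\qquad \operatorname{End}(\mathbf H)\cong\bigoplus_{i=1}^h\mathbb M_{r_i},$$
where the $B^i$ are minimal threads with pairwise non-isomorphic germs. By Lemma 6.3, the matrix units of this algebra extend to all times. If $(e_n)$ is the extended projection onto the summand $B^i$, then for very negative $m$,
$$e_nH=e_nS_{n,m}H=S_{n,m}B^i_m=B^i_n .$$
We obtain identifications $H=\bigoplus_i\mathbb C^{r_i}\otimes B^i_n$ in which $\mathcal A_n=\bigoplus_i\mathbb M_{r_i}\otimes I$. Relation (12) gives the inclusion (3).

The sum of the blocks with largest $r_i$ is a semialgebraic, hence Borel, function of $\mathcal A_0$. It is a nonzero invariant random subspace, so all $r_i$ equal one number $r$. The numbers $h$ and $r$ are $\theta$-invariant, hence constant.

We next prove equality in (3). For $m\le0$, define
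$$N_m=\Big\{(y_i)\in\bigoplus_i\operatorname{Hom}(B^i_0,B^i_m):\ \sum_i\operatorname{tr}(Ky_i)=0\text{ for all }K\in S_{0,m}\Big\}.$$
Then $S_mN_{m-1}\subset N_m$, so $N$ is a subgerm of the semisimple germ $\bigoplus_iB^i\otimes(B_0^i)^\vee$. If it were nonzero, it would contain a simple subgerm. By Schur's lemma, that subgerm would be $B^i\otimes f$ for some $i$ and some $f\ne0$. This would give $f(S_{0,m}B^i_m)=0$ for very negative $m$, contradicting Lemma 6.1.

Hence $N_m=0$ for all sufficiently negative $m$. By trace duality, equality holds in (3) for $n=0$ and these $m$.

The right side of (3) is the space of all $K$ with $Ka_m=a_nK$ for every solution of (12). So equality in (3) is an event whose probability depends only on $n-m$, and we have shown that this probability tends to one. Equality persists as $n$ increases, because $S_{n+1}B^i_n=B^i_{n+1}$. Thus, almost surely, for each $m$ it holds for all large $n$.

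*Part 2.* Suppose that the two-copy process is irreducible. If $V$ is invariant for $(\varphi_n)$, then $V\otimes H$ is invariant for the two-copy process. So $(\varphi_n)$ is irreducible and part 1 applies. The span of the spaces $eH\otimes eH$, over minimal idempotents $e\in\mathcal A_0$, is a Borel function of $\mathcal A_0$. After reordering tensor factors, it equals
$$\bigoplus_{i=1}^h\operatorname{Sym}^2(\mathbb C^r)\otimes B^i_0\otimes B^i_0 .$$
By (3), this is a nonzero invariant random subspace of $H\otimes H$. It is the whole space only if $h=r=1$. Hence $S(\Phi^{(n)})=\mathbb M_D$ for large $n$, and the process is eventually strictly positive.

For the converse, we first note that every eventually strictly positive process is irreducible. If $V$ is invariant, the event $\{V\ne0\}$ has probability zero or one, by non-destructiveness and ergodicity. In the second case,
$$\mathbb P(V=H)=\mathbb P(V\circ\theta^n=H)\ge\mathbb P(\tau\le n)\longrightarrow1 .$$

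Now let $(\varphi_n)$ be eventually strictly positive. Part 1 applies, and strict positivity forces $h=r=1$ in (3). Therefore $S(\Phi^{(n)}\otimes\Phi^{(n)})=\operatorname{End}(H\otimes H)$ for large $n$. The two-copy process is thus eventually strictly positive, and hence irreducible. ∎

## Bibliography

[AA] Yu. A. Al'pin and V. S. Al'pina, *Combinatorial properties of irreducible semigroups of nonnegative matrices*, J. Math. Sci. **191** (2013), 4–9.

[BJO] V. D. Blondel, R. M. Jungers and A. Olshevsky, *On primitivity of sets of matrices*, Automatica **61** (2015), 80–88; arXiv:1306.0729.

[E] O. Ekblad, *A multiplicative ergodic theorem for repeated bistochastic quantum interactions with applications to entanglement*, arXiv:2502.14997.

[EMRS] O. Ekblad, E. Moreno-Nadales, E. B. Roon and J. H. Schenker, *Parent Hamiltonians of ergodic matrix product states*, arXiv:2607.01446.

[ES1] O. Ekblad and J. Schenker, *Reducibility theory and ergodic theorems for ergodic quantum processes*, arXiv:2406.10982.

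[ES2] O. Ekblad and J. Schenker, *Periodicity in ergodic quantum processes*, arXiv:2604.09422.

[EH] D. E. Evans and R. Høegh-Krohn, *Spectral properties of positive maps on C\*-algebras*, J. London Math. Soc. (2) **17** (1978), 345–355.

[GQ] S. Gaubert and Z. Qu, *Checking the strict positivity of Kraus maps is NP-hard*, arXiv:1402.1429.

[JR] S. Jaques and M. Rahaman, *Spectral properties of tensor products of channels*, arXiv:1710.00427.

[MiS] M. Michałek and Y. Shitov, *Quantum version of Wielandt's inequality revisited*, arXiv:1809.04387.

[MS] R. Movassagh and J. Schenker, *An ergodic theorem for quantum processes with applications to matrix product states*, arXiv:1909.11769.

[PS] L. Pathirana and J. Schenker, *Law of large numbers and central limit theorem for ergodic quantum processes*, arXiv:2303.08992.

[PV] V. Yu. Protasov and A. S. Voynov, *Sets of nonnegative matrices without positive products*, Linear Algebra Appl. **437** (2012), 749–765.

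[SPWC] M. Sanz, D. Pérez-García, M. M. Wolf and J. I. Cirac, *A quantum version of Wielandt's inequality*, arXiv:0909.5347.

[V] A. S. Voynov, *Shortest positive products of nonnegative matrices*, Linear Algebra Appl. **439** (2013), 1627–1634.
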